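# The Logistic Midpoint Method for Langevin Dynamics: Simulation with Optimal Dimension Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many drift evaluations are needed to reproduce the law of a diffusion in $\mathbb R^d$ at finite times? The Poisson Midpoint Method of Kandasamy and Nagaraj simulates overdamped Langevin dynamics to accuracy $\epsilon$ with $d^{3/4}/\epsilon$ evaluations, without convexity or mixing assumptions. Later work lowered the dimension dependence to $d^{1/2}$. We replace the Poisson set of midpoints by a randomly shifted grid on the logistic scale. We prove that $\tilde O(d^{1/3}/\epsilon^{2/3})$ evaluations then give KL divergence $\epsilon^2$, for every Lipschitz drift, including non-gradient and time-varying ones. The exponent $1/3$ is optimal. Every algorithm needs $\Omega(d^{1/3})$ queries to simulate overdamped or underdamped Langevin dynamics to constant total variation error, even for strongly convex potentials of condition number $2$.

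## 1 Introduction

A discretization of Langevin dynamics can serve two purposes. In *sampling*, only the stationary law matters. In *simulation*, the output must have the law of the dynamics at prescribed times. Simulation is the relevant task when the drift varies with time, as in annealing and diffusion models, and when nothing is known about mixing.

Kandasamy and Nagaraj [1] gave a simulation guarantee for their Poisson Midpoint Method (PLMC). Their main theorem bounds the KL divergence between $T$ steps of PLMC with step-size $\alpha$ and Langevin Monte Carlo (LMC) with step-size $\alpha/K$. For overdamped dynamics with an $L$-smooth potential, its leading term is $L^4\alpha^4Kd^2T$. This grows with $K$, so it must be balanced against the error of LMC. The result is a quadratic speedup in $\epsilon$, with dimension dependence $d^{3/4}$.

We prove a trajectory bound against the diffusion itself. It gives a cubic speedup in both $d$ and $\epsilon$, and we show that no algorithm has a better power of $d$.

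### 1.1 Prior Work

**Simulation.** Randomized midpoints were introduced to sampling by Shen and Lee [2]. Altschuler and Chewi [3] analyzed the overdamped version in KL divergence without convexity and obtained the rate $d^{1/2}/\epsilon$.

Chen, Chewi, Rakhlin and Zhang [4] correct Euler proposals by rejection sampling on path space, with polylogarithmic dependence on $1/\epsilon$. For *underdamped* dynamics their steps have length about $d^{-1/3}$. For overdamped dynamics, the Girsanov log-likelihood ratio of an Euler step of length $h$ has variance of order $L^2h^2d$, which confines that approach to steps of length $d^{-1/2}$. We know of no earlier overdamped simulation guarantee below $d^{1/2}$ that assumes only a Lipschitz drift.

**Sampling by midpoint methods.** Srinivasan and Nagaraj [5] obtained $d^{2/3}/\epsilon^{2/3}$ for overdamped PLMC in Wasserstein distance under strong convexity.

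The closest work to ours is by Chen, Chewi, Lu and Zhang [6]. They show that Heun's method reaches the stationary law of a strongly convex potential, in Wasserstein distance, with $\tilde O(\kappa^{4/3}d^{1/3}/\epsilon^{2/3})$ queries, where $\kappa$ is the condition number. They split the local error into its conditional mean given the endpoint and a centered fluctuation, which the next Gaussian increment absorbs. We use the same split. Their treatment of the conditional mean relies on reversibility and stationarity. Neither is available here, and replacing them is the main new step of our upper bound.

**Sampling by other methods.** For fixed condition number, sampling takes only $d^{o(1)}$ queries under strong convexity [7] or a log-Sobolev inequality (LSI) [8, 9]. These algorithms do not simulate Langevin dynamics. Our lower bound shows that no algorithm with that cost can.

**Lower bounds.** Cao, Lu and Wang [10] bound from below the strong error of approximating a path driven by a given Brownian motion. As noted in [5, 6], such bounds do not constrain approximation in law. Ours does.

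### 1.2 Our Contributions

**(1)** We introduce the Logistic Midpoint Method. With $\tilde O(n)$ queries per output, its trajectory has KL divergence $\tilde O(L^2\alpha^2dT/n^3)$ from that of the diffusion, up to terms involving the size and time variation of the drift (Theorem 1).

**(2)** For any smooth potential that is bounded below, it attains the Girsanov error bound of $K$ LMC substeps with $\tilde O(K^{1/3})$ queries (Theorem 2).

**(3)** We prove a lower bound for all algorithms (Theorem 3). At constant accuracy it matches Theorem 1 up to logarithms. It also shows that the underdamped simulation rate of [4] is optimal in $d$.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$, and $X_{0:T}=(X_t)_{0\le t\le T}$. The symbols $\mathsf{KL}$, $\mathsf{TV}$ and $\mathcal W_2$ have their usual meanings. Constants $c,C>0$ are universal and may change between lines, and $\tilde O$ hides logarithmic factors. The heat semigroup is $\mathsf H_vg(y)=\mathbb E g(y+\sqrt{2v}Z)$ with $Z\sim\mathcal N(0,\mathbf I)$. The Fisher information of a density is $\mathcal I(\rho)=\int\|\nabla\log\rho\|^2d\rho$.

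## 2 Problem Setup

We simulate the following equation in $\mathbb R^d$:
$$d\bar X_\tau=b(\bar X_\tau,\tau)\,d\tau+\sqrt2\,dB_\tau. \tag{1}$$
The goal is the joint law of $\bar X_0,\bar X_\alpha,\dots,\bar X_{T\alpha}$. The cost is the number of evaluations of $b$.

**Assumption 1.** $\|b(x,\tau)-b(y,\tau')\|\le L\|x-y\|+M|\tau-\tau'|$ for all $x,y,\tau,\tau'$.

Overdamped Langevin dynamics is the case $b=-\nabla F$, with $M=0$. Our lower bound also covers underdamped dynamics:
$$d\bar X_\tau=\bar V_\tau d\tau,\qquad d\bar V_\tau=-(\gamma\bar V_\tau+\nabla F(\bar X_\tau))\,d\tau+\sqrt{2\gamma}\,dB_\tau. \tag{2}$$

### 2.1 Technical Notes

The difficulty of an interval of length $\alpha$, started from $x$ at time $\tau$, is measured by
$$R_\alpha(x,\tau):=L\alpha\sqrt d+\alpha^{3/2}\big(L\|b(x,\tau)\|+M\big).$$
One Euler step over this interval has KL error at most $R_\alpha(x,\tau)^2$ (Lemma 6).

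**Scaling.** The process $(\bar X_{\tau+\alpha u}-x)/\sqrt\alpha$ solves (1) with drift $\sqrt\alpha\,b(x+\sqrt\alpha y,\tau+\alpha u)$, whose constants are $L\alpha$ and $M\alpha^{3/2}$. This change of variables maps the interval to $[0,1]$, preserves the value of $R$, and commutes with the updates below.

### 2.2 The Logistic Midpoint Method

Fix an integer $n\ge2$. Let $q=\lceil\log n\rceil$ and $\sigma(z)=1/(1+e^{-z})$. Given $U\sim\mathsf{Unif}[0,1]$, define midpoints and weights
$$s_j=\sigma\Big(\frac{j+U}{q}\Big),\qquad w_j=\frac{s_j(1-s_j)}{q},\qquad -q^2\le j<q^2.$$
This is the classical tanh quadrature rule [11] with a random shift, as in [12].

A **logistic substep** of length $h$ from $(x,\tau)$ draws a fresh $U$ and a fresh Brownian motion $B$. It returns $x+D(x,B,U)+\sqrt2B_h$, where
$$\hat x_s=x+hs\,b(x,\tau)+\sqrt2B_{hs},$$
$$D(x,B,U)=h\,b(x,\tau)+h\sum_jw_j\big[b(\hat x_{s_j},\tau+hs_j)-b(x,\tau)\big]. \tag{3}$$
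The predictor $\hat x_s$ and the form of the correction are those of [1]. The midpoints and weights differ.

Given $X^{\mathsf L}_t$ at time $t\alpha$, the method computes $X^{\mathsf L}_{t+1}$ as follows.

**Step 1:** Let $J=\lceil\frac32\log_2n\rceil$. Cut $[t\alpha,(t+1)\alpha]$ into consecutive blocks of lengths $\ell_j=2^{-j}\alpha$ for $1\le j\le J$, and $\ell_{J+1}=2^{-J}\alpha$.

**Step 2:** For $j=1,\dots,J$, cross block $j$ with $n_j=\lceil2^{-j/2}n\rceil$ logistic substeps of equal length.

**Step 3:** Cross the last block with one Euler step.

**Computational complexity.** There are $O(n)$ substeps, each using at most $2q^2+1$ queries in two parallel rounds. One output therefore costs $O(n\log^2n)$ queries, with $O(d)$ further operations per query.

## 3 Main Results

**Theorem 1.** Suppose Assumption 1 holds, $L\alpha\le1$, and $X_0^{\mathsf L}=\bar X_0$. For all $n\ge2$ and $T\ge1$,
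$$\mathsf{KL}\big(\mathsf{Law}(X^{\mathsf L}_{0:T})\,\big\|\,\mathsf{Law}((\bar X_{t\alpha})_{0\le t\le T})\big)\le\frac{C\log n}{n^3}\sum_{t=0}^{T-1}\mathbb E\,R_\alpha(X_t^{\mathsf L},t\alpha)^2 .$$

The proof is in Appendix A. As in [1], the right side involves moments along the algorithm's trajectory. For gradient drifts we bound them in Appendix B.

**Theorem 2 (Overdamped dynamics).** Let $b=-\nabla F$ be $L$-Lipschitz, and suppose $F_0:=\mathbb EF(\bar X_0)-\inf F<\infty$. If $L\alpha\le c$, then
$$\mathsf{KL}\big(\mathsf{Law}(X^{\mathsf L}_{0:T})\,\big\|\,\mathsf{Law}((\bar X_{t\alpha})_{0\le t\le T})\big)\le\frac{C\log n}{n^3}\,L^2\alpha^2(dT+F_0).$$
If $(X_i)$ is LMC with step-size $\alpha/K$ and the same initialization, then for every $K\ge1$,
$$\mathsf{TV}\big(\mathsf{Law}(X^{\mathsf L}_{0:T}),\mathsf{Law}((X_{tK})_{0\le t\le T})\big)^2\le C\Big(\frac{\log n}{n^3}+\frac1K\Big)L^2\alpha^2(dT+F_0).$$

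For the lower bound, let $\mathcal F_L$ be the class of smooth $F$ with $\frac L2\mathbf I\preceq\nabla^2F\preceq L\mathbf I$ and $\nabla F(0)=0$. An algorithm may query $(F,\nabla F)$ adaptively, with unlimited randomness and computation.

**Theorem 3 (Lower bound).** Let $\bar X_0=0$ and consider either of the following.

- Overdamped dynamics, with $L\alpha\le1$ and $R:=L\alpha\sqrt d$.
- Underdamped dynamics, with $\bar V_0\sim\mathcal N(0,\mathbf I)$, $L\alpha^2\le1$, $0\le\gamma\alpha\le1$ and $R:=L\alpha^2\sqrt d$.

Suppose $R\ge C$. If an algorithm's output is within total variation $1/4$ of $\mathsf{Law}(\bar X_\alpha)$ for every $F\in\mathcal F_L$, then for some $F\in\mathcal F_L$ it makes at least $cR^{2/3}$ queries in expectation.

The proof is in Appendix C. In the overdamped case, Theorem 1 solves the same problem with $O(R^{2/3}\log^{7/3}R)$ queries. In particular, **simulating overdamped Langevin dynamics for time $1/L$ to constant accuracy has query complexity $\tilde\Theta(d^{1/3})$.**

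**Cubic Speedup.** Let $\Lambda=L\alpha T\ge1$ be the normalized horizon, and suppose $F_0=O(\Lambda d)$. Take $\alpha\asymp1/L$ and $n=\tilde O((\Lambda d/\epsilon^2)^{1/3})$. Theorem 2 then gives $\mathsf{KL}\le\epsilon^2$ at the cost in the last row below.

| Method | Queries for $\mathsf{TV}\le\epsilon$ at horizon $\Lambda/L$ |
|---|---|
| LMC | $\Lambda^2d/\epsilon^2$ |
| Poisson midpoint [1] | $\Lambda^{3/2}d^{3/4}/\epsilon$ |
| Randomized midpoint [3] | $\Lambda^{3/2}d^{1/2}/\epsilon$ |
| Logistic midpoint (Theorem 2) | $\Lambda^{4/3}d^{1/3}/\epsilon^{2/3}$ |

*Table 1. Overdamped dynamics without convexity, with logarithms omitted. The entries from [1, 3] are stated there for targets satisfying a $\lambda$-LSI, for which $\Lambda=\tilde\Theta(L/\lambda)$.*

**Scope.**

- With $R=L\alpha\sqrt d$, using $n\ge R$ PLMC steps per output and the best $K$ gives squared error of leading order $R^3/n^2$ per output. Our bound is $\tilde O(R^2/n^3)$. The gain is a factor $Rn$, so it disappears on output grids fine enough that $Rn\lesssim1$.
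- Our dependence on $1/\epsilon$ is polynomial, so rejection methods can be preferable at very high accuracy.
- If only a stationary sample is wanted, [7–9] are asymptotically faster.

## 4 Proof Sketch

**Sketch for Theorem 1.** Take $L=\alpha=1$ and substeps of length $h$. The local error has size $h^{3/2}\sqrt d$. Treating these errors as martingale differences gives total error $h\sqrt d$, which is the $d^{1/2}$ rate. We need total error $h^{3/2}\sqrt d$.

Read the true path backward from the endpoint $Y$ of a substep. Its law at time $u$ has Fisher information at most $2d/u$. Away from time zero, the reversed path is therefore within about $h\sqrt d$ of a Brownian path independent of $Y$. The quadrature error along this Brownian path has two parts.

The first is a centered stochastic integral with a small integrand. Changing the coupling of the next Gaussian increment removes it at cost $h^{5/2}\sqrt d$.

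The second is the quadrature error for $v\mapsto\mathsf H_vb(Y)$. In $L^2(\mathsf{Law}(Y))$, the heat flow stays within about $h\sqrt d$ of an auxiliary *self-adjoint* semigroup, whether or not (1) is reversible. By the spectral theorem it suffices to integrate all decaying exponentials accurately, which the logistic grid does. The remainder has size $h^2\sqrt d$. The random shift centers it, so these remainders add in squares.

This gives Wasserstein error $\tilde O(h^{3/2}\sqrt d)$ on each block. The noise of the next block converts that error into KL divergence.

**Sketch for Theorem 3.** The norm of the last $d-1$ coordinates travels a distance of order $\sqrt d$ with fluctuations of order one, so it acts as a clock. We let it control a force on the first coordinate. Simulation then requires integrating an unknown $\sqrt d$-Lipschitz function of time to constant error. By an argument in the style of Bakhvalov [13], this takes $d^{1/3}$ queries.

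## 5 Conclusion

At constant accuracy, simulating Langevin dynamics has dimension exponent exactly $1/3$, while sampling its stationary law has exponent $0$. For overdamped dynamics, an explicit midpoint scheme attains the optimal exponent for every Lipschitz drift. It remains open whether $d^{1/3}\,\mathrm{polylog}(d/\epsilon)$ queries suffice for (1).

## References

[1] S. Kandasamy, D. Nagaraj. The Poisson midpoint method for Langevin dynamics: provably efficient discretization for diffusion models. arXiv:2405.17068.

[2] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. arXiv:1909.05503.

[3] J. Altschuler, S. Chewi. Shifted composition III: local error framework for KL divergence. Preprint, 2024.

[4] F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

[5] R. Srinivasan, D. Nagaraj. Poisson midpoint method for log concave sampling: beyond the strong error lower bounds. arXiv:2506.07614.

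[6] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.

[7] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.

[8] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

[9] Z. Zou, M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448.

[10] Y. Cao, J. Lu, L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. Commun. Math. Sci., 2021.

[11] L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. SIAM Review, 2014.

[12] R. Cranley, T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. SIAM J. Numer. Anal., 1976.

[13] N. S. Bakhvalov. On the approximate calculation of multiple integrals. Vestnik MGU, 1959.

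[14] U. G. Haussmann, E. Pardoux. Time reversal of diffusions. Ann. Probab., 1986.

[15] A. Millet, D. Nualart, M. Sanz. Integration by parts and time reversal for diffusion processes. Ann. Probab., 1989.

[16] R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab., 2020.

[17] G. N. Milstein, M. V. Tretyakov. Stochastic Numerics for Mathematical Physics. Springer, 2004.

[18] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math., 2006.

## A Proof of Theorem 1

By *normalized units* we mean that the time interval is $[0,1]$, the starting point is $0$, and $L\le1$. We then write
$$b_0=b(0,0),\qquad R=L\sqrt d+L\|b_0\|+M,\qquad \rho_u=\mathsf{Law}(\bar X_u).$$
By Girsanov's theorem, $\rho_u$ has an almost everywhere positive density for $u>0$.

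Sections A.1 and A.2 use normalized units. They also assume that $b$ is smooth, with bounded derivatives of every positive order. Section A.3 removes this extra assumption.

### A.1 Some Technical Results

The function $f(u)=\|b(\bar X_u,u)-b_0\|_2$ satisfies
$$f(u)\le L\|\bar X_u\|_2+M\le\sqrt2R+\int_0^uf.$$
Gronwall's inequality and (1) therefore give, for $u,r\in[0,1]$,
$$L\|\bar X_u\|_2+L\|b(\bar X_u,u)\|_2\le CR,\qquad\|b(\bar X_u,u)-b(\bar X_r,r)\|_2\le CR\sqrt{|u-r|}. \tag{4}$$

Let $\eta=\sigma(-q)\le e^{-q}$. Define a random signed measure $\omega$ on $[0,1]$, of total mass zero, by
$$\int\phi\,d\omega=\sum_jw_j\big(\phi(s_j)-\phi(0)\big)-\int_\eta^{1-\eta}\big(\phi(s)-\phi(0)\big)\,ds. \tag{5}$$
The next four lemmas are proved in Appendix D.

**Lemma 1 (Quadrature).** For every continuous $\phi$, $\mathbb E\int\phi\,d\omega=0$. For every value of $U$,
$$\sum_jw_j\le3,\qquad|\omega|([0,1])\le8,\qquad\sup_{\lambda\ge0}\Big|\int e^{-\lambda(1-s)}\omega(ds)\Big|\le14e^{-q}.$$

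**Lemma 2 (Fisher information).** For $0<u\le1$, $\mathcal I(\rho_u)\le2d/u$.

**Lemma 3 (Quadrature of the heat flow).** Let $\rho$ be a positive density with finite second moment and finite Fisher information. Let $g:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz and smooth, with bounded derivatives of every positive order. If $h\ge e^{-q}$, then for every value of $U$,
$$\Big\|\int\mathsf H_{h(1-s)}g\;\omega(ds)\Big\|_{L^2(\rho)}\le CLh\Big(\mathcal I(\rho)+\int\|x\|^2d\rho\Big)^{1/2}.$$

**Lemma 4 (Absorption).** Let $\bar B$ be a Brownian motion for a filtration $(\mathcal G_v)$, and let $Y$ be $\mathcal G_0$-measurable. Let $\xi=\int_0^h\Gamma_v\,d\bar B_v$, where $\Gamma$ is progressively measurable and $\|\Gamma_v\|_{\rm op}\le a$. On an extended probability space there are $G,G'\sim\mathcal N(0,h\mathbf I)$ such that $G'$ is independent of $(Y,\xi)$, $G$ is independent of $Y$, and
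$$\|\xi+\sqrt2(G'-G)\|_2\le a^2\sqrt{hd}.$$

Second-order absorption of centered noise by a Gaussian also underlies [1, 5, 6]. Our proof of Lemma 4 uses the martingale embedding of [16].

We also use the time-reversal theorem [14, 15] in the following form. Suppose the drift in (1) is globally Lipschitz and $\int_\delta^1\mathcal I(\rho_r)\,dr<\infty$ for every $\delta>0$. Then, for each $u'\in(0,1]$, the process $\bar B$ defined by
$$\bar X_{u'-v}=\bar X_{u'}+\int_{u'-v}^{u'}\big(2\nabla\log\rho_r(\bar X_r)-b(\bar X_r,r)\big)\,dr+\sqrt2\,\bar B_v,\qquad0\le v<u', \tag{6}$$
is a Brownian motion independent of $\bar X_{u'}$. Lemma 2 verifies the hypothesis. It also shows that the integral converges absolutely at $r=0$, so (6) extends to $v=u'$.

### A.2 The Bias-Variance Decomposition

**Lemma 5.** Let $h\ge e^{-q}$ and $0\le u<u'=u+h\le1$. Let $B$ be the Brownian motion driving $\bar X$ on $[u,u']$, restarted at zero, and let $U$ be independent of this path segment. For the substep starting at time $u$,
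$$D(\bar X_u,B,U)-\int_u^{u'}b(\bar X_r,r)\,dr=\xi+\chi+\beta,$$
where $\xi,\chi,\beta$ are functions of the segment and of $U$ with these properties:

1. $\|\beta\|_2\le CRh^{5/2}$.
2. $\|\chi\|_2\le CRh^2/\sqrt{u'}$, and $\chi$ has mean zero over $U$ for each fixed segment.
3. $\|\xi\|_2\le CRh^{3/2}$, and the conclusion of Lemma 4 holds for $(\bar X_{u'},\xi)$ with error at most $CRh^{5/2}$.

*Proof.* Throughout, we apply Minkowski's inequality conditionally on $U$. Put
$$\phi(s)=b(\bar X_{u+hs},u+hs),\qquad Y=\bar X_{u'},\qquad g=b(\cdot,u').$$
By (3) and (5), the left side equals $h\int\phi\,d\omega+\beta$, where
$$\beta=h\sum_jw_j\big[b(\hat x_{s_j},u+hs_j)-\phi(s_j)\big]-h\int_{[0,1]\setminus[\eta,1-\eta]}(\phi(s)-\phi(0))\,ds.$$
By (4), $\|\phi(s)-\phi(0)\|_2\le CR\sqrt h$. Integrating this gives $\|\hat x_s-\bar X_{u+hs}\|_2\le CRh^{3/2}$. Since $L\le1$ and $\eta\le h$, item 1 follows.

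Take $\bar B$ from (6) and let $\psi(s)=g(Y+\sqrt2\bar B_{h(1-s)})$. Define
$$\xi=h\int\big[\psi(s)-\mathsf H_{h(1-s)}g(Y)\big]\,\omega(ds),$$
$$\chi=h\int\big[\phi(s)-\psi(s)+\mathsf H_{h(1-s)}g(Y)\big]\,\omega(ds).$$
Their sum is $h\int\phi\,d\omega$.

The integrand of $\chi$ does not involve $U$, so $\chi$ is centered by Lemma 1. By (4), (6) and Lemma 2,
$$\|\phi(s)-\psi(s)\|_2\le Mh+L\int_u^{u'}\Big(2\sqrt{2d/r}+\|b(\bar X_r,r)\|_2\Big)dr\le\frac{CRh}{\sqrt{u'}}.$$
Here we used $\int_u^{u'}r^{-1/2}dr\le2h/\sqrt{u'}$. Lemma 3 with $\rho=\rho_{u'}$, together with Lemma 2 and (4), gives the same bound for $\|\int\mathsf H_{h(1-s)}g(Y)\,\omega(ds)\|_2$. This proves item 2.

For item 3, $\bar B$ is a Brownian motion in the filtration generated by $Y$, $U$ and its own past. Itô's formula gives
$$g(Y+\sqrt2\bar B_r)-\mathsf H_rg(Y)=\sqrt2\int_0^r\nabla\mathsf H_{r-v}g(Y+\sqrt2\bar B_v)\,d\bar B_v.$$
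Set $r=h(1-s)$ and integrate against $h\,\omega(ds)$. By stochastic Fubini, $\xi=\int_0^h\Gamma_v\,d\bar B_v$ with $\|\Gamma_v\|_{\rm op}\le8\sqrt2Lh$. The Itô isometry and Lemma 4 now give item 3, because $L^2\sqrt d\le L\sqrt d\le R$. ∎

### A.3 Bounding the Error Along the Trajectory

**Proposition 1.** Suppose Assumption 1 holds, $L\ell\le1$ and $1\le m\le n$. Starting from $(x,\tau)$, let $\hat\mu$ be the law after $m$ logistic substeps of length $\ell/m$. Let $\mu$ be the law of the diffusion after time $\ell$. Then
$$\mathcal W_2^2(\hat\mu,\mu)\le C\,\ell\,R_\ell(x,\tau)^2\,\frac{\log(2m)}{m^3}.$$

*Proof.* Pass to normalized units. Extend $b$ by $b(\cdot,u)=b(\cdot,0)$ for $u<0$, and mollify it in space and time. This preserves $L$ and $M$ and approximates $b$ uniformly. The diffusion and the finitely many substeps then converge in $L^2$. So we may assume the smoothness used above.

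Let $h=1/m$, so that $h\ge e^{-q}$. We refine the mean-square argument of [17] by constructing triples $(x_k,Y_k,\xi_k)$ for $0\le k\le m$, all zero at $k=0$, such that:

- $x_k$ has the law of the scheme after $k$ substeps;
- for $k\ge1$, $(Y_k,\xi_k)$ has the law of $(\bar X_{kh},\xi)$ in Lemma 5 for the interval $[(k-1)h,kh]$.

*The coupling.* Item 3 of Lemma 5 supplies a joint law of $(Y_k,\xi_k,G,G')$. For $k=0$, take $G=G'$. Draw $(G,G')$ from its conditional law given $(Y_k,\xi_k)$, conditionally independently of $x_k$. Then $G'$ is independent of $(x_k,Y_k,\xi_k)$, $G$ is independent of $Y_k$, and
$$\|\xi_k+\sqrt2(G'-G)\|_2\le CRh^{5/2},\qquad\|G'-G\|_2\le CRh^{3/2}. \tag{7}$$
Draw a fresh $U$ and a fresh Brownian bridge $B^\circ$ on $[0,h]$. Set
$$B_v=B_v^\circ+\tfrac vhG,\qquad B'_v=B^\circ_v+\tfrac vhG'.$$
Both are Brownian motions. Moreover, $B$ is independent of $Y_k$, and $B'$ is independent of $x_k$.

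Run the diffusion from $(Y_k,kh)$ with $B$ to obtain $Y_{k+1}$. Let $\xi_{k+1},\chi,\beta$ be given by Lemma 5. Let $x_{k+1}=x_k+D(x_k,B',U)+\sqrt2G'$. The new triple has the required laws.

*The recursion.* Let $e_k=x_k-Y_k-\xi_k$. Subtracting the two updates gives
$$e_{k+1}=e_k+\chi+\beta+\big[\xi_k+\sqrt2(G'-G)\big]+\big[D(x_k,B',U)-D(Y_k,B,U)\big].$$
By (3) and Lemma 1, the last bracket has norm at most $10Lh(\|x_k-Y_k\|+\|G'-G\|)$. By (7) and Lemma 5, its $L^2$ norm is at most $Ch\|e_k\|_2+CRh^{5/2}$.

The shift $U$ is independent of $(e_k,Y_k,B)$, so $\mathbb E\langle e_k,\chi\rangle=0$. Hence
$$\|e_{k+1}\|_2\le(1+Ch)\Big(\|e_k\|_2^2+\frac{CR^2h^3}{k+1}\Big)^{1/2}+CRh^{5/2}.$$
Square this using $(y+z)^2\le(1+h)y^2+(1+1/h)z^2$. Since $h\le1/(k+1)$ for $k<m$,
$$\|e_{k+1}\|_2^2\le(1+Ch)\|e_k\|_2^2+\frac{CR^2h^3}{k+1}.$$
Thus $\|e_m\|_2^2\le CR^2h^3\log(2m)$. Finally, $\mathcal W_2(\hat\mu,\mu)\le\|e_m\|_2+\|\xi_m\|_2$. ∎

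### A.4 Controlling KL Divergence via Wasserstein Distances

The next lemma is the standard coupling by change of measure [18, 3].

**Lemma 6.** Let $P$ and $Q$ be the diffusion kernel and the Euler kernel on $[\tau,\tau+\ell]$, with $L\ell\le1$. Then
$$\mathsf{KL}(P(x,\cdot)\|P(y,\cdot))\le\frac{\|x-y\|^2}{\ell},\qquad\mathsf{KL}(Q(x,\cdot)\|P(y,\cdot))\le\frac{2\|x-y\|^2}{\ell}+R_\ell(x,\tau)^2.$$

*Proof.* Let $Z_v$ be the diffusion started from $x$, and let $Z'_v=Z_v+(1-v/\ell)(y-x)$. Then $Z'_0=y$ and $Z'_\ell=Z_\ell$. The drift of $Z'$ differs from $b(Z'_v,\tau+v)$ by at most $2\|x-y\|/\ell$. Girsanov's theorem bounds the KL divergence by one quarter of the integrated mean square of this difference. This gives the first claim.

For the second, take $Z_v=x+vb(x,\tau)+\sqrt2B_v$. The drift difference gains the term $b(x,\tau)-b(Z_v,\tau+v)$, whose $L^2$ norm is at most $\sqrt{2/\ell}\,R_\ell(x,\tau)$. ∎

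**Lemma 7.** In normalized units, let $x_i$ be the successive states in Steps 2 and 3, at times $u_i$. Let $B$ be the concatenation of their Brownian motions. Then
$$\|x_i-u_ib_0-\sqrt2B_{u_i}\|_2\le CR,\qquad\|b(x_i,u_i)-b_0\|_2\le CR.$$

*Proof.* Call the first norm $\delta_i$. The second is at most $L\|x_i\|_2+M\le\delta_i+\sqrt2R$. Conditionally on $U$, each bracket in (3) has $L^2$ norm at most
$$L\|b(x_i,u_i)\|_2+L\sqrt{2d}+M\le\delta_i+3R.$$
So $\delta_{i+1}\le\delta_i+C(u_{i+1}-u_i)(\delta_i+R)$, and this also holds for the Euler step. Since $\delta_0=0$, the discrete Gronwall inequality finishes the proof. ∎

### A.5 Finishing the Proof

By the chain rule for KL divergence and scaling, it suffices to bound the divergence of one output step by $CR^2\log n/n^3$ in normalized units. We apply the shifted composition idea of [3] to the blocks.

Let $P_j$ and $\hat P_j$ be the kernels of the diffusion and of the algorithm on block $j$. Let $\tau_j$ be the end of that block, with $\tau_0=0$. Put $Z_0=Y_0=0$. For $j\le J$, given the past, draw $(Z_j,Y_j)$ from a measurably chosen optimal coupling of $\hat P_j(Z_{j-1},\cdot)$ and $P_j(Z_{j-1},\cdot)$. Finally, draw $Y_{J+1}=Z_{J+1}\sim\hat P_{J+1}(Z_J,\cdot)$. Then $Y_{J+1}$ has the law of the output.

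Lemma 7 gives $\mathbb ER_{\ell_j}(Z_{j-1},\tau_{j-1})^2\le C\ell_j^2R^2$ for $j\le J+1$. Since $\ell_{j+1}\ge\ell_j/2$, Proposition 1 yields, for $j\le J$,
$$\frac{\mathbb E\|Z_j-Y_j\|^2}{\ell_{j+1}}\le\frac{C4^{-j}R^2\log n}{n_j^3}\le\frac{C2^{-j/2}R^2\log n}{n^3}.$$

Let $\mathcal K_j=\mathsf{KL}(\mathsf{Law}(Y_j)\|\rho_{\tau_j})$, so that $\mathcal K_0=0$. Data processing, the chain rule and convexity give
$$\mathcal K_j\le\mathcal K_{j-1}+\mathbb E\,\mathsf{KL}\big(\mathsf{Law}(Y_j\mid Z_{j-1},Y_{j-1})\,\|\,P_j(Y_{j-1},\cdot)\big).$$
The conditional law is $P_j(Z_{j-1},\cdot)$ for $j\le J$. For $j=J+1$ it is the Euler kernel from $Z_J$. By Lemma 6 and $4^{-J}\le n^{-3}$,
$$\mathcal K_{J+1}\le2\sum_{j=1}^J\frac{\mathbb E\|Z_j-Y_j\|^2}{\ell_{j+1}}+C4^{-J}R^2\le\frac{CR^2\log n}{n^3}.\qquad∎$$

## B Proof of Theorem 2

Condition on $X_t^{\mathsf L}=x$ and write $g=\nabla F(x)$. In the original units, Lemma 7 says that
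$$X_{t+1}^{\mathsf L}=x-\alpha g+\sqrt{2\alpha}Z+E,\qquad Z\sim\mathcal N(0,\mathbf I),\qquad\|E\|_2\le CL\alpha\big(\sqrt{\alpha d}+\alpha\|g\|\big).$$
By smoothness of $F$,
$$\begin{aligned}\mathbb EF(X_{t+1}^{\mathsf L})-F(x)&\le-\alpha\|g\|^2+\|g\|\|E\|_2+\tfrac{3L}2\big(\alpha^2\|g\|^2+2\alpha d+\|E\|_2^2\big)\\&\le-\alpha\|g\|^2+CL\alpha\big(d+\alpha\|g\|^2\big).\end{aligned}$$
For $L\alpha\le c$, summing over $t$ gives $\alpha\sum_{t<T}\mathbb E\|\nabla F(X_t^{\mathsf L})\|^2\le2F_0+CdT$. Since $R_\alpha^2\le2L^2\alpha^2(d+\alpha\|\nabla F\|^2)$, Theorem 1 gives the first claim.

For LMC with $h=\alpha/K$, the same descent argument with $E=0$ gives $h\sum_{i<KT}\mathbb E\|\nabla F(X_i)\|^2\le2F_0+CdT$. By the chain rule and Lemma 6 with $x=y$, the KL divergence of LMC from the diffusion is at most
$$2L^2h^2(dKT+2F_0+CdT)\le CL^2\alpha^2(dT+F_0)/K.$$
Pinsker's inequality and the triangle inequality give the second claim. ∎

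## C Proof of Theorem 3

Rescale time by $\alpha$. Rescale position by $\sqrt\alpha$ in the overdamped case and by $\alpha$ in the underdamped case. Then $\alpha=1$, $L\le1$, $\gamma\le1$ and $R=L\sqrt d$. We use potentials $F=\frac a2\|x\|^2-\Psi$ with $a=3L/4$.

### C.1 A Common Form for Both Dynamics

By variation of constants,
$$\bar X_u=X_u^0+\int_0^uk(u-s)\nabla\Psi(\bar X_s)\,ds,\qquad X_u^0\sim\mathcal N(0,v(u)^2\mathbf I), \tag{8}$$
where $X^0$ is the solution for $\Psi=0$.

In the overdamped case, $k(u)=e^{-au}$ and $v(u)^2=2\int_0^uk^2$.

In the underdamped case, $k''+\gamma k'+ak=0$ with $k(0)=0$ and $k'(0)=1$, and $v(u)^2=k(u)^2+2\gamma\int_0^uk^2$. Since $k'^2+ak^2$ is nonincreasing, $|k(u)|\le u$. Hence $k'+\gamma k=1-a\int_0^uk\in[\frac12,\frac32]$ on $[0,1]$. This gives $k(u)\ge u/(2e)$ and $(v^2)'=2k(k'+\gamma k)\asymp u$.

In both cases, therefore:

- $0\le k\le1$ on $[0,1]$, and $k\ge c$ on $[\frac12,\frac34]$;
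- $v\le\sqrt2$ is increasing on $[0,1]$, with $v\asymp1$ and $v'\asymp1$ on $[\frac14,\frac12]$.

Write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$ and $r(u)=v(u)\sqrt{d-1}$. The standard deviation of $\|z_u^0\|^2$ is $\sqrt2\,v(u)r(u)$, and $|\|z\|-r|\le|\|z\|^2-r^2|/r$. Hence
$$\mathbb E|y_u^0|+\mathbb E\big|\|z_u^0\|-r(u)\big|\le4. \tag{9}$$

### C.2 The Hard Potentials

Let $\delta\le1/8$ be a constant to be fixed below. Until then, $c$ and $C$ do not depend on $\delta$. Put $m=\lfloor(\delta R)^{2/3}\rfloor$, which is as large as we need once $R$ is large. Cut $[r(\frac14),r(\frac12)]$ into $m$ intervals $[r_i,r_i+w]$. Then $w\asymp\sqrt d/m$ and $w\le r(\frac14)$.

Fix a nonzero $\varphi\in C_c^\infty((0,1))$ with $\varphi\ge0$ and $|\varphi|,|\varphi'|,|\varphi''|\le1$. For $\theta\in\{\pm1\}^m$, define
$$g_\theta(r)=\delta Lw\sum_i\theta_i\,\varphi\Big(\frac{r-r_i}w\Big),\qquad\Psi_\theta(y,z)=w\sin(y/w)\,g_\theta(\|z\|).$$
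We have $|g_\theta|\le\delta Lw$, $|g_\theta'|\le\delta L$ and $|g_\theta''|\le\delta L/w$. Also, $\Psi_\theta$ vanishes when $\|z\|\le w$. Each of the $yy$, $yz$ and $zz$ blocks of $\nabla^2\Psi_\theta$ therefore has norm at most $\delta L$. So $\|\nabla^2\Psi_\theta\|_{\rm op}\le L/4$, and $F_\theta\in\mathcal F_L$.

Let $p=1/(\delta\sqrt m)$, which is at most $1/2$ for large $R$. Under the prior $\Pi_\pm$, let the $\theta_i$ be independent signs with mean $\pm p$.

### C.3 The First Coordinate Reveals the Prior

Define
$$S_u=\int_0^uk(u-s)\,g_\theta(r(s))\,ds=\sum_i\theta_ia_i(u).$$
The curve $r$ crosses each interval at speed $\asymp\sqrt d$, during $[\frac14,\frac12]$. Moreover $\delta Lw^2/\sqrt d\asymp\delta R/m^2\asymp m^{-1/2}$. Thus $0\le a_i(u)\le C/\sqrt m$ and $a_i(1)\ge c/\sqrt m$. Under $\Pi_\pm$ it follows that
$$\pm\mathbb ES_1\ge c/\delta,\qquad\operatorname{Var}S_1\le C,\qquad\sup_{u\le1}\mathbb E|S_u|\le C/\delta.$$

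The definition of $\Psi_\theta$ gives, for every $r\ge0$,
$$\|\nabla_z\Psi_\theta\|\le\delta|y|,\qquad|\partial_y\Psi_\theta-g_\theta(r)|\le\delta|y|+\delta\big|\|z\|-r\big|.$$
Write $\bar X_u=(y_u,z_u)$ and let
$$A=\sup_{u\le1}\mathbb E\Big[|y_u-S_u|+\big|\|z_u\|-r(u)\big|\Big],$$
where the expectation includes the prior. This is finite because $\nabla\Psi_\theta$ is bounded. By (8) and (9), $A\le4+2\delta(A+C/\delta)$, so $A\le C$.

Hence $\mathbb E|y_1-\mathbb ES_1|\le C$, and Markov's inequality gives $\mathbb P_\pm(\pm y_1\le0)\le C\delta$. Fix $\delta$ so that this probability is at most $0.05$.

### C.4 Finishing the Proof

The first coordinate of an accurate algorithm's output has the sign of the prior with probability at least $0.7$. Its output laws under $\Pi_+$ and $\Pi_-$ are thus at total variation distance at least $0.4$. By Pinsker's inequality, their KL divergence is at least $0.32$.

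The answer to a query depends on at most one $\theta_i$, whose index is determined by the query point. Reveal that sign to the algorithm. Given its internal randomness and the past, each newly revealed sign contributes $p\log\frac{1+p}{1-p}\le3p^2$ to the KL divergence between transcripts. If $N$ is the number of queries, the chain rule and data processing give $3p^2\,\mathbb E_+N\ge0.32$. Therefore
$$\mathbb E_+N\ge\delta^2m/10\ge cR^{2/3},$$
and the same bound holds for at least one $\theta$. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

Since $w_j=\sigma'((j+U)/q)/q$,
$$\mathbb E\sum_jw_j\phi(s_j)=\int_{-q}^q\sigma'(z)\phi(\sigma(z))\,dz=\int_\eta^{1-\eta}\phi.$$
Applying this to $\phi-\phi(0)$ proves that $\omega$ is centered.

Let $f(z)=\sigma'(z)e^{-\lambda(1-\sigma(z))}$. On the strip $|\operatorname{Im}z|\le\pi/2$ we have $\operatorname{Re}e^z\ge0$. So $f$ is analytic there, $\operatorname{Re}(1-\sigma(z))>0$, and
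$$|f(z)|\le\frac{|e^z|}{|1+e^z|^2}\le\frac1{2\cosh(\operatorname{Re}z)}.$$
Shifting the contour gives $|\int_{\mathbb R}f(z)e^{-i\zeta z}dz|\le\frac\pi2e^{-\pi|\zeta|/2}$. By Poisson summation,
$$\Big|\frac1q\sum_{j\in\mathbb Z}f\Big(\frac{j+U}q\Big)-\int_0^1e^{-\lambda(1-s)}ds\Big|\le\frac{\pi}{e^{\pi^2q}-1}\le e^{-q}.$$
On the real line, $0\le f(z)\le e^{-|z|}$. The indices outside $[-q^2,q^2)$ therefore contribute at most $\frac2q\sum_{i\ge0}e^{-q-i/q}\le4e^{-q}$. Taking $\lambda=0$ gives $\sum_jw_j\le1+5/e\le3$.

Let $\omega'=\sum_jw_j\delta_{s_j}-\mathrm{Leb}|_{[\eta,1-\eta]}$. It has total variation at most $4$. By the estimates above and $\eta\le e^{-q}$, it integrates each $e^{-\lambda(1-s)}$ to at most $7e^{-q}$ in absolute value. Since $\omega=\omega'-\omega'([0,1])\delta_0$, both bounds at most double for $\omega$. ∎

### D.2 Proof of Lemma 2

Let $V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $V_r(x)=\mathbb E[V(\bar X_u)\mid\bar X_r=x]$. Under our smoothness assumption, $V_r$ has bounded spatial derivatives and solves $(\partial_r+\Delta+b\cdot\nabla)V_r=0$. The Itô isometry gives
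$$2\int_0^u\mathbb E\|\nabla V_r(\bar X_r)\|_F^2\,dr\le\|V(\bar X_u)\|_2^2.$$
Taking the divergence of the backward equation gives
$$(\partial_r+\Delta+b\cdot\nabla)\operatorname{div}V_r=-\operatorname{tr}(\nabla b\,\nabla V_r).$$
Thus $f(r)=\mathbb E\operatorname{div}V_r(\bar X_r)$ satisfies $f'(r)=-\mathbb E\operatorname{tr}(\nabla b\,\nabla V_r)(\bar X_r)$. As $L\le1$, both $|f(r)|$ and $|f'(r)|$ are at most $\sqrt d\,\mathbb E\|\nabla V_r(\bar X_r)\|_F$. By Cauchy–Schwarz,
$$u|f(u)|=\Big|\int_0^u\big(f(r)+rf'(r)\big)dr\Big|\le\sqrt{2du}\,\|V(\bar X_u)\|_2.$$
So $|\int\operatorname{div}V\,d\rho_u|\le\sqrt{2d/u}\,\|V\|_{L^2(\rho_u)}$ for all such $V$. By the Riesz representation theorem, the weak gradient of $\rho_u$ equals $\rho_uS$ for a field $S$ with $\|S\|_{L^2(\rho_u)}^2\le2d/u$. ∎

### D.3 Proof of Lemma 3

Since $\omega$ has mass zero, we may assume $g(0)=0$. Let $\mathcal D$ be the space of smooth functions with bounded derivatives of every positive order. It is dense in $L^2(\rho)$. The operator
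$$\mathcal Af=-\Delta f-\nabla\log\rho\cdot\nabla f$$
maps $\mathcal D$ into $L^2(\rho)$. Integration by parts with a cutoff gives $\int f_1\mathcal Af_2\,d\rho=\int\nabla f_1\cdot\nabla f_2\,d\rho$. Hence $\mathcal A$ is symmetric and nonnegative. We use its Friedrichs extension, which is self-adjoint and nonnegative, and apply it coordinatewise to vector fields.

The field $g_v=\mathsf H_vg$ is $L$-Lipschitz and has coordinates in $\mathcal D$. It is continuously differentiable in $v$ as an element of $L^2(\rho)$, and
$$\partial_vg_v+\mathcal Ag_v=-(\nabla g_v)\nabla\log\rho.$$
The right side has $L^2(\rho)$ norm at most $L\sqrt{\mathcal I(\rho)}$. Since $e^{-v\mathcal A}$ is a contraction, Duhamel's formula gives
$$\|\mathsf H_vg-e^{-v\mathcal A}g\|_{L^2(\rho)}\le vL\sqrt{\mathcal I(\rho)}.$$
Replacing $\mathsf H_{h(1-s)}$ by $e^{-h(1-s)\mathcal A}$ in the integral therefore costs at most $8hL\sqrt{\mathcal I(\rho)}$. By the spectral theorem and Lemma 1,
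$$\Big\|\int e^{-h(1-s)\mathcal A}g\;\omega(ds)\Big\|_{L^2(\rho)}\le14e^{-q}\|g\|_{L^2(\rho)}\le14hL\Big(\int\|x\|^2d\rho\Big)^{1/2}.\qquad∎$$

### D.4 Proof of Lemma 4

Let $W$ be a Brownian motion independent of everything else, and set $G'=W_h$. Define
$$\Sigma_v=(2\mathbf I+\Gamma_v\Gamma_v^\top)^{1/2},\qquad\tilde W_v=\int_0^v\Sigma_r^{-1}\big(\Gamma_r\,d\bar B_r+\sqrt2\,dW_r\big).$$
By Lévy's characterization, $\tilde W$ is a Brownian motion in the joint filtration. So $G=\tilde W_h$ has law $\mathcal N(0,h\mathbf I)$ and is independent of $Y$. Moreover,
$$\xi+\sqrt2(G'-G)=\int_0^h(\Sigma_v-\sqrt2\,\mathbf I)\,d\tilde W_v.$$
Since $\|\Sigma_v-\sqrt2\,\mathbf I\|_{\rm op}\le a^2/(2\sqrt2)$, the Itô isometry gives the claim. ∎
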